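# Optimal routing by avalanches is rhythmic: a sharp limit for non-leaky excitatory networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention may select a stimulus by packing the spikes that encode it into synchronous volleys. Avalanche models have been used to argue that these volleys need not be rhythmic. Here we determine the best possible routing performance in that model class, which comprises all non-leaky excitatory networks of Eurich–Herrmann–Ernst type with any non-negative readout of single avalanches. Suppose the receiver gets $R$ volleys per unit time. For weak stimuli and high afferent rates, the fraction of the afferent signal-to-noise ratio retained at angular frequency $\omega$ is at most $\operatorname{sinc}^2(\omega/2R)$ up to $\omega\approx2.33R$, and at most $1.45R/\omega$ beyond. The bound holds under independent stationary background input and is sharp at every frequency. It is approached only if the intervals between volleys become constant. If the background is Poissonian and at most proportional to the afferent rate, retaining any fixed fraction requires oscillatory modes whose quality factor grows linearly with that rate. Finally, disinhibiting one reciprocally coupled neuron turns a large subcritical population with weak synapses into a selective router, at vanishing cost in firing rate. This circuit approaches the $\operatorname{sinc}^2$ bound when single neurons are sufficiently noisy within one volley cycle.

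## I. Introduction

A neuron in visual area V4 receives signals from several stimuli at once, yet it preferentially follows the attended one [1]. Communication-through-coherence explains this by gamma oscillations with suitable phase relations [2]. Whether the rhythm is needed, or merely accompanies synchrony, is a basic question for theories of routing.

Schünemann and Ernst [3] made this question precise in a tractable model [4,5]. Attention disinhibits a small control population, which enlarges the spike avalanches of the attended sender, and the receiver responds only to large avalanches. Their analytical routing measures depend on the distribution of single avalanches and therefore survive shuffling in time. They concluded that oscillations are dispensable. This leaves open how well such networks can route at all, and which dynamics does best.

Earlier answers concern particular circuits. The coherence of a single perfect integrator is classical [6,7], and signal transmission by synchronous spikes has been computed for specific populations and readouts [8,9]. Benefits of oscillations have been shown for particular gating schemes [10,11]. To our knowledge, no earlier work bounds the performance of all architectures at a given rate of synchronous events.

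In this contribution we solve that optimization problem for the model class of [3,5], in the limit of weak stimuli and high afferent rates. We find the exact optimum at every frequency and prove that only rhythmic volley trains approach it. Under Poissonian drive, we show that oscillatory modes are necessary even far from the optimum. We then construct a control circuit that comes arbitrarily close to the optimum at low frequencies, provided its neurons are noisy enough. Proofs are given in Methods.

## II. Results

### A. Routing network

We consider $d$ neurons with potentials $u_i\in[0,1)$ and weights $W_{ij}\ge0$. An external *kick* raises one potential by $u_0$. When $u_j\ge1$, neuron $j$ fires, $u_j$ is lowered by $1$, and each $u_i$ is raised by $W_{ij}$. The resulting avalanche is instantaneous. As in [5], we assume
$$u_0+\sum_jW_{ij}<1\quad\text{for all }i,\tag{1}$$
so that no neuron fires twice in one avalanche.

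We use the following result of [5, Sec. III and Theorems B.2, B.4], which reflects the abelian structure known from sandpiles [12].

> There is an invariant set $D\subset[0,1)^d$ of volume $\det(I-W)$ on which $u\mapsto x=(I-W)^{-1}u \bmod \mathbb Z^d$ is a bijection onto the torus $\mathbb T^d$. A kick to neuron $i$, together with its avalanche, translates $x$ by $b_i=u_0(I-W)^{-1}\mathbf e_i$.

The initial state $x(0)$ is uniform and independent of all input. The state is then uniform at all times, even conditionally on the input. There are two kinds of input.

* **Attended input.** Given a stationary stimulus $f$ with mean zero and $|f|\le1$, the afferent spike train $N$ is Poisson with intensity $\Lambda(1+cf(t))$, where $0\le c<1$. Its kicks go to independent targets $\iota_1,\iota_2,\dots$ with a common law $(p_i)$.
* **Background.** This is any stationary train of kicks at distinct times, with locally finite second moments, that is independent of the stimulus and the attended input. It may contain distractors, tonic drive, or a pacemaker.

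A *readout* assigns a non-negative number to the set of neurons in an avalanche, and zero to the empty set. We write $h_i(x)$ for its value when neuron $i$ is kicked in state $x$. An avalanche with nonzero readout is a *volley*. The output $Y$ is the train of volleys weighted by their readouts, and $R$ is the mean volley rate. Both the synchronicity threshold and the V4 spike count of [3] are readouts.

### B. Routing efficiency and shuffling

Fix $\omega>0$ and put
$$F_T=\int_0^Te^{-i\omega t}\,dY,\qquad G_T=\int_0^Te^{-i\omega t}\,dN,\qquad a=\sum_ip_i\int h_i(x)\,dx .$$
We assume $a>0$. Since the state is uniform, $E[F_T\mid N,f]=aG_T+\text{const}$. The mean response is thus linear and instantaneous, as in Knight's non-leaky ensembles [13], and performance is decided by noise. We define the noise spectrum and the *routing efficiency* by
$$S(\omega)=\liminf_{T\to\infty}\frac{E\operatorname{Var}(F_T\mid f)}{T},\qquad \eta(\omega)=\frac{a^2\Lambda}{S(\omega)}.\tag{2}$$

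The efficiency is the signal-to-noise ratio of $Y$ divided by that of $N$. Each of these ratios equals $SC/(1-SC)$, where $SC$ is the spectral coherence with the stimulus. The case $c=0$ describes weak stimuli, and $\eta$ is then the coherence between $N$ and $Y$. We always have $\eta\le1$, an inequality of the same kind as the kinetic uncertainty relation [14].

The shuffled model of [3] corresponds to drawing a fresh uniform state before each kick. The attended output is then compound Poisson given $f$, so $S\ge\Lambda E[h^2]$, where $h$ is the readout of one attended kick. Since $P(h\ne0)\le R/\Lambda$, Cauchy–Schwarz gives
$$\eta_{\rm shuffled}(\omega)\le R/\Lambda .\tag{3}$$
For the attended sender in [3], $\Lambda\approx2.9\times10^5\,\mathrm s^{-1}$ and $R\le1040\,\mathrm s^{-1}$. Its shuffled output retains less than $0.4\%$ of the afferent signal-to-noise ratio.

### C. A sharp limit for all architectures

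Let $\tau$ be the interval following a typical volley, and let $E^0$ denote the corresponding (Palm) average. With $\operatorname{sinc}y=\sin y/y$, define
$$\mathcal I(\omega)=R\,E^0\!\left[\tau\operatorname{sinc}^2(\omega\tau/2)\right].\tag{4}$$
This quantity can be read off the interval histogram.

The function $q(y)=\sin^2y/y$ is maximal at $z_*\approx1.1656$. Put $z=\omega/2R$, $z_0=\min(z,z_*)$, and
$$\mathcal E(z)=\frac{q(z_0)}{z}=\begin{cases}\operatorname{sinc}^2z,& z\le z_*,\\ 0.7246\ldots/z,& z>z_*.\end{cases}\tag{5}$$

**Theorem 1.** *For all $\omega,R_0,\varepsilon>0$ there is a number $\Lambda_*$, depending only on these three, such that*
$$(1-c)\,\eta(\omega)\;\le\;\mathcal I(\omega)+\varepsilon\;\le\;\mathcal E(\omega/2R)+\varepsilon\tag{6}$$
*for every network, readout, stimulus and background with $R\le R_0$ and $\Lambda\ge\Lambda_*$.*

*Conversely, for all $\omega,R>0$ there is a sequence of networks and readouts with volley rate $R$, $c=0$ and $\Lambda\to\infty$ along which $\eta(\omega)\to\mathcal E(\omega/2R)$.*

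The bound is uniform in network size and connectivity. Neither critical coupling, nor coding by avalanche size, nor an external pacemaker can overcome it. It also determines the dynamics of optimal networks.

**Corollary 2.** *Let $\tau_0=2z_0/\omega$. There is a constant $C_z$, depending only on $z$, such that every stationary volley train satisfies*
$$E^0\min\{(\tau/\tau_0-1)^2,\,1\}\le C_z\,\big(\mathcal E(z)-\mathcal I(\omega)\big).\tag{7}$$
*In particular, fix $\omega$ and $R$, and let $c=0$ and $\Lambda\to\infty$. If $\eta(\omega)\to\mathcal E(z)$, then $\tau\to\tau_0$ in Palm probability.*

For $z\le z_*$ the optimal output is periodic, with period $1/R$. For $z>z_*$ the period is shorter than $1/R$, and the rhythm occupies only a fraction $z_*/z$ of the time or of the trials. As an example, take a 20 Hz signal and 60 volleys per second. The optimum is $0.68$, while exponentially distributed intervals give $\mathcal I=\ln(1+4z^2)/4z^2\approx0.38$.

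The value of $\Lambda_*$ from our proof is very large. If the sender receives only its own stimulus, the error is explicit and the bound covers nonlinear receivers with memory.

**Theorem 3.** *Let $c=0$ and assume there is no background. If $Z_T$ is any nonconstant, square-integrable function of $Y$ and of independent noise, then*
$$\limsup_{T\to\infty}|\operatorname{corr}(Z_T,G_T)|^2\le\mathcal I(\omega)+2R/\Lambda .$$
*In particular, $\eta(\omega)\le\mathcal I(\omega)+2R/\Lambda$.*

This applies to the architecture of [3]. There $Y$ is the thresholded output of the attended sender, the other sender counts as independent noise, and $2R/\Lambda<0.01$.

### D. Oscillations far from the optimum

Next we ask what is needed merely to avoid the collapse in Eq. (3). Let $c=0$, and let the background consist of independent Poisson trains. Write $\nu_i$ for the total kick rate of neuron $i$, and $\Lambda_0=\sum_i\nu_i$.

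The modes $e_k(x)=e^{2\pi ik\cdot x}$, $k\in\mathbb Z^d$, have autocorrelations $e^{\lambda_kt}$ for $t\ge0$, where
$$\lambda_k=\sum_i\nu_i\,(e_k(b_i)-1),\qquad\gamma_k=-\operatorname{Re}\lambda_k .$$
We call a mode *$Q$-rhythmic* if $|\lambda_k|>\omega/2$ and its quality factor $|\lambda_k|/2\gamma_k$ exceeds $Q$.

Expanding the $h_i$ in Fourier series splits $Y$ into orthogonal components $Y_k$. It therefore splits the power $E[U^2]$ of the smoothed output
$$U=\int\chi\,dY,\qquad\chi(t)=(1-|t|/t_0)_+ .$$

**Theorem 4.** *In this setting, let $\omega\le\Lambda_0$, $Q\ge1$ and $t_0>0$. The modes that are not $Q$-rhythmic carry at most the fraction*
$$\frac1{\eta(\omega)}\left(18\,\frac{\Lambda_0}{\Lambda}\,Rt_0+\frac{256\,QR}{\Lambda\,\omega^2t_0^2}\right)\tag{8}$$
*of $E[U^2]$.*

Suppose $\omega$ and $R$ are fixed, $\Lambda_0/\Lambda$ is bounded, and $\eta(\omega)$ stays above a positive constant as $\Lambda\to\infty$. A small fixed $t_0$ makes the first term at most $1/4$. The second is at most $1/4$ when $Q$ is a small multiple of $\Lambda$. Hence at least half of the power lies in oscillations whose quality factor grows linearly with $\Lambda$. Their frequencies stay bounded, because $|\lambda_k|^2\le2\Lambda_0\gamma_k$ implies $|\lambda_k|<\Lambda_0/Q$.

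### E. Selective routing with one control neuron

We now show that disinhibition can produce near-optimal routing in a given population. Fix $\alpha\ge0$ with $\alpha+u_0<1$. Fix rates $\nu$ and $R$ such that $\nu/R$ is an integer and $R<\nu u_0(1-u_0)$. A *sender* consists of $n$ neurons with arbitrary weights $0\le W_{ij}\le\alpha/n$, each kicked at rate $\nu$. Let
$$\theta=\lceil\sqrt n\,\rceil,\qquad M=n\nu/R,\qquad\kappa=1/(Mu_0+2\theta).$$

We give each sender one control neuron, which has no external input. It receives weight $\kappa(1-\sum_iW_{ij})$ from sender neuron $j$ and returns weight $2\theta/n$ to every sender neuron. The control neuron is silenced unless its sender is attended. The receiver is a coincidence detector: the readout is $1$ if at least $\theta$ sender neurons fire together, and $0$ otherwise.

**Theorem 5.** *Let $c=0$. Consider one attended sender and at most $\exp(n^{1/4})$ independently driven unattended senders. As $n\to\infty$:*

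1. *Attention multiplies the firing rates in the sender by $1+O(n^{-1/2})$.*
2. *The volley rate of the attended sender tends to $R$, and the total volley rate of all others tends to $0$.*
3. *With a constant $C_\alpha$ depending only on $\alpha$,*
$$\limsup_{n\to\infty}\frac1{\pi R}\int_0^{\pi R}\left|\frac1{\sqrt{\eta(\omega)}}-\frac1{\operatorname{sinc}(\omega/2R)}\right|^2d\omega\le C_\alpha\frac{R}{\nu u_0^2}.\tag{9}$$

The number $\nu u_0^2/R$ is the variance of the input that one neuron collects during a volley cycle. As it grows, the circuit attains the optimum on the band $z\le z_*$, in the mean sense of Eq. (9). For any fixed value of it, the band average of $1/\eta$ stays bounded in $n$. After shuffling, Eq. (3) makes $1/\eta$ grow at least linearly in $n$, although all single-avalanche statistics are unchanged.

## III. Discussion

Schünemann and Ernst proposed that disinhibition and coincidence detection suffice for selection, without weight changes or phase coordination between areas. Theorem 5 supports this proposal and shows that it needs neither criticality nor an appreciable rate increase. Their shuffling argument, however, does not extend from single-avalanche correlations to the signal-to-noise ratio. Shuffling can lower that ratio by an unbounded factor.

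Rhythm has a different role here than in communication-through-coherence. The volleys are the moments at which a sender reports its accumulated input, and evenly spaced reports lose the least. Equation (6) makes this testable, since it bounds transmission by a function of the interval histogram. A periodic 60 Hz train reaches half efficiency near 27 Hz. This is close to the 20–25 Hz range up to which selective routing was reported [1,3], although the comparison is only suggestive.

The results have several limits. Leak, delays, synaptic filtering and dynamic inhibition lie outside the model class, and we do not claim the bound for them. Efficiency is a second-order measure and differs from mutual information. Theorem 4 gives sharp modes, but many such modes could overlap in a measured spectrum. Finally, Theorem 5 reaches the optimum only for neurons much noisier than those simulated in [3]. The optimum at fixed single-neuron noise remains open.

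## IV. Methods

### A. Interval statistics

We first prove Eq. (7), which also gives $\mathcal I\le\mathcal E$.

From $q(y)=\int_0^1\sin(2ys)\,ds$ we get $|q'|\le1$ everywhere and $q''<0$ on $(0,\pi/2]$. For $y\ge\pi/2$ we have $q(y)\le1/y\le q(\pi/2)$. As $q'(0)>0>q'(\pi/2)$, the maximizer $z_*$ is unique and lies in $(0,\pi/2)$, and $q'(z_0)\ge0$.

Consider the gap to the tangent at $z_0$,
$$\Delta(y)=q(z_0)+q'(z_0)(y-z_0)-q(y).$$
It is positive for $y\ne z_0$, has $\Delta''(z_0)>0$, and is at least $\Delta(\pi/2)$ for $y\ge\pi/2$. Hence $\Delta(y)\ge c_z\min\{(y/z_0-1)^2,1\}$ with $c_z>0$.

Take $y=\omega\tau/2$. Then $z\mathcal I=E^0q(y)$. Also $E^0y\le z$, because $RE^0\tau$ is the probability that the train is nonempty. Either $q'(z_0)=0$ or $z_0=z$, so in both cases
$$z\mathcal I\le q(z_0)-E^0\Delta(y).$$
This proves Eq. (7). The rest of Corollary 2 follows from Theorem 1. ∎

We will also use the Palm inversion formula in the form
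$$\mathcal I=E\operatorname{sinc}^2(\omega\hat\tau/2).\tag{10}$$
Here $\hat\tau$ is the length of the interval covering a fixed time, and an empty train contributes $0$.

### B. Upper bound for arbitrary background

We prove the first inequality in Eq. (6). The noise is at least the mean square influence of one extra kick, and the mean of this influence rotates as $e^{-i\omega t}$. We show that a suitable average of the influence is nearly constant between volleys. Approximating a rotation by a step function then costs the factor $\mathcal I$.

**Step 1: Shifted copies.** Let copy $k\ge0$ be the network started at $x(0)+b_{\iota_1}+\dots+b_{\iota_k}$, with targets $\iota_{k+1},\iota_{k+2},\dots$. All copies share the stimulus, the arrival times $N$ and the background. The map from copy $0$ to copy $1$ preserves the joint law of all these data. Any quantity defined in the same way for each copy therefore forms a stationary sequence in $k$.

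Let $\mathcal F_t$ be generated by $f$, $x(0)$, all targets, the whole background, and $N$ on $[0,t]$. Write $Y^{(k)}$ for the output of copy $k$, and put
$$\Psi_k(t)=E\Big[\int_{(t,T]}e^{-i\omega s}dY^{(k)}\,\Big|\,\mathcal F_t\Big],\qquad M_k(t)=\int_{(0,t]}e^{-i\omega s}dY^{(k)}+\Psi_k(t).$$
Let $v_k(t)$ be the readout that the next attended kick would produce in copy $k$ if it arrived at time $t$. Then
$$Ev_k(t)=a,\qquad P(v_k(t)\ne0)\le R/\Lambda .$$

Translations commute. Inserting an arrival at time $t$ therefore turns the future of copy $k$ into the future of copy $k+1$.

We apply the Clark–Ocone formula for Poisson processes [15]. It states that the martingale integrand of a square-integrable functional is the conditional expectation, given the past, of the change caused by inserting a point. Thus
$$dM_k=\Phi_k\,\big(dN-\Lambda(1+cf)\,dt\big),\qquad\Phi_k(t)=e^{-i\omega t}v_k(t)+\Psi_{k+1}(t)-\Psi_k(t).\tag{11}$$
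By stationarity in $k$, $E\Phi_k(t)=ae^{-i\omega t}$. By the isometry for martingale integrals,
$$E\operatorname{Var}(F_T\mid f)\ge(1-c)\Lambda TV,\qquad V=\frac1T\int_0^TE|\Phi_0(t)|^2dt .$$
It suffices to prove $a^2/V\le\mathcal I+\varepsilon$ for all large $T$. For each $T$ we rescale the readout so that $V=1$.

**Step 2: A time grid.** Fix a small $\varepsilon_1\in(0,1)$ and consider times $t_j=s+j\delta$, $j=1,\dots,m$. We view $\Phi_k$ and $\Psi_k$ as vectors in $\mathbb C^m$, with norm $\|w\|^2=m^{-1}\sum_j|w_j|^2$. Let $\phi=(e^{-i\omega t_j})_j$.

The volleys of copy $k$ cut the grid into blocks. Let $P_k$ be the orthogonal projection onto the vectors that are constant on each block. It takes fewer than $2^m$ values.

If $j$ lies in a block of $b$ points, then
$$|(P_0\phi)_j|^2=\frac{\operatorname{sinc}^2(b\omega\delta/2)}{\operatorname{sinc}^2(\omega\delta/2)}.$$
Suppose $j$ is at least $\sqrt m$ away from both ends of the grid. If its block reaches an end, then $b\ge\sqrt m$. Otherwise $b\delta$ differs by at most $\delta$ from the length of the interval covering $t_j$. Since $\operatorname{sinc}^2$ is 1-Lipschitz, Eq. (10) gives
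$$E\|P_0\phi\|^2\le\frac{\mathcal I+\omega\delta/2+4/(m\omega^2\delta^2)}{\operatorname{sinc}^2(\omega\delta/2)}+\frac4{\sqrt m}\le\mathcal I+\varepsilon_1,\tag{12}$$
for $\delta$ and $m$ that depend only on $\omega$ and $\varepsilon_1$.

Next we choose $s$. Put
$$V_1(s)=E\|\Phi_0\|^2,\qquad V_2(s)=\frac1{m\delta}\int_s^{s+m\delta}E|\Phi_0(t)|^2dt .$$
Each has integral at most $T$ over $s\in[0,T-m\delta]$. For large $T$, some $s$ therefore satisfies $V_1+\varepsilon_1V_2\le1+2\varepsilon_1$. For this $s$, define $\mathbf M_k=(M_k(t_j)-M_k(s))_j$. Then
$$E\|\Phi_k\|^2\le1+2\varepsilon_1\le3,\qquad E\|\mathbf M_k\|^2\le6\Lambda m\delta/\varepsilon_1 .\tag{13}$$
The function $M_k-\Psi_k$ is constant between the volleys of copy $k$, so
$$(I-P_k)\Psi_k=(I-P_k)\mathbf M_k.\tag{14}$$

**Step 3: Choice of an averaging scale.** Let $A_k=k^{-1}\sum_{l<k}\Phi_l$ and fix an integer $L$. We use a square-function estimate of the type studied in [16].

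In the spectral representation of the sequence $(\Phi_k)$, the average $A_k$ has multiplier $g_k(\vartheta)=k^{-1}\sum_{l<k}e^{il\vartheta}$. For $|\vartheta|\le\pi$,
$$|g_k-1|\le k|\vartheta|/2,\qquad|g_k|\le\pi/(k|\vartheta|).\tag{15}$$
For $1\le l\le L$ it follows that
$$|g_{lK}-g_K|\le\min\{LK|\vartheta|,\;2\pi/(K|\vartheta|)\}.$$
Summing the squares over all powers of two $K$ gives two geometric series, with total at most $17L$.

Let $J$ be the number of powers of two in $[\Lambda^{3/5},\Lambda^{4/5}]$, in any fixed unit of time. The spectral measure has mass at most $3$, so one such $K$ satisfies
$$\sum_{l=1}^LE\|A_{lK}-A_K\|^2\le51L^2/J.\tag{16}$$

**Step 4: The average is nearly constant between volleys.** Let $B$ be the event that $v_k(t_j)=0$ for all $k<LK$ and all $j$. Then $P(B^c)\le mLKR_0/\Lambda$.

Let $B_l=\{P_{lK}=P_0\}$. On $B\cap B_l$ the sum of the $\Phi_k$ telescopes by Eq. (11). Equation (14) then gives
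$$(I-P_0)A_{lK}=\frac{(I-P_0)(\mathbf M_{lK}-\mathbf M_0)}{lK}.\tag{17}$$

With high probability one of $B_1,\dots,B_L$ occurs. To see this, call $r\in\{0,\dots,L\}$ isolated if $P_{rK}$ differs from each of $P_{(r+1)K},\dots,P_{(r+L)K}$. Distinct isolated indices have distinct projections, so there are fewer than $2^m$ of them. By stationarity, the index $0$ is isolated with probability at most $2^m/L$.

We use Eq. (17) on each $B\cap B_l$, and Cauchy–Schwarz on the remaining event. With Eqs. (13) and (16), this yields
$$E\|(I-P_0)A_K\|\le\sqrt{\frac{51L^3}{J}}+\frac{2L}{K}\sqrt{\frac{6\Lambda m\delta}{\varepsilon_1}}+\sqrt{3\Big(\frac{2^m}{L}+\frac{mLKR_0}{\Lambda}\Big)} .$$
Choose first $L$ and then $\Lambda_*$ so that the right side is at most $\varepsilon_1$ for all $\Lambda\ge\Lambda_*$. These choices depend only on $\omega$, $R_0$ and $\varepsilon_1$.

**Step 5: Conclusion.** Since $EA_K=a\phi$ and $\|\phi\|=1$,
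$$a=E\langle A_K,P_0\phi\rangle+E\langle(I-P_0)A_K,\phi\rangle\le\sqrt{(1+2\varepsilon_1)(\mathcal I+\varepsilon_1)}+\varepsilon_1 .$$
As $\mathcal I\le1$, we obtain $a^2\le\mathcal I+\varepsilon$ when $\varepsilon_1$ is small in terms of $\varepsilon$. ∎

### C. Counters and sharpness

A *counter* emits a unit volley at every $M$-th kick. Its output is a gamma renewal process of rate $R'=\Lambda/M$, with the classical spectrum [6]
$$S^{\rm ctr}(\omega)=R'\,\frac{1-|\psi|^2}{|1-\psi|^2},\qquad\psi=(1+i\omega/\Lambda)^{-M}.$$
Let $M\to\infty$ at fixed $R'$. Uniformly for $0<\omega\le\pi R'$, we have $1-|\psi|^2\sim M\omega^2/\Lambda^2$ and $|1-\psi|\sim2\sin(\omega/2R')$. Therefore
$$\Lambda S^{\rm ctr}(\omega)/R'^2\to\operatorname{sinc}^{-2}(\omega/2R').\tag{18}$$

To prove the converse in Theorem 1, send all kicks to neuron $1$ and take $u_0=1/M$ with $M\ge3$. Connect neuron $1$ with weight $1/2$ to each of the neurons $2,\dots,d$, and set all other weights to zero. Since $\det(I-W)=1$, the initial potentials are independent and uniform. The neurons that fire together with neuron $1$ therefore alternate between a uniformly random subset of $\{2,\dots,d\}$ and its complement.

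Let the readout be the indicator of a family $\mathcal A$ of such subsets that contains no complementary pair. With probability $p=2^{2-d}|\mathcal A|$ the output is a counter of period $2M$, and otherwise it is empty. Every dyadic rational $p\in(0,1]$ can be obtained.

Take $\Lambda=2MR/p$, so that the volley rate is $R$. For $pz\le\pi/2$, Eq. (18) gives
$$\eta(\omega)\to p\operatorname{sinc}^2(pz)=q(pz)/z .$$
Letting $p\to z_0/z$ completes the proof of Theorem 1. ∎

### D. Finite afferent rates

We prove Theorem 3. Let $\mathcal H$ be generated by $x(0)$, all targets, the input before time $0$, the volley times, and the independent noise. Since $Z_T$ is $\mathcal H$-measurable,
$$|\operatorname{corr}(Z_T,G_T)|^2\le1-\frac{E\operatorname{Var}(G_T\mid\mathcal H)}{\Lambda T}.$$

Without background, $x(0)$ and the targets decide which kicks cause volleys, independently of the arrival times. An interval spanning $M$ kicks thus has a gamma distributed length $\tau$, with shape $M$ and rate $\Lambda$.

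Given $\mathcal H$, the $M-1$ interior arrivals are independent and uniform, and different intervals are independent. An interval inside $(0,T]$ contributes $(M-1)w(\tau)/\tau$ to the conditional variance, where
$$w(\tau)=\tau\big(1-\operatorname{sinc}^2(\omega\tau/2)\big),\qquad w'(\tau)=1-q'(\omega\tau/2)\le2 .$$
Integration by parts against the gamma density gives
$$E^0[(M-1)w(\tau)/\tau]=\Lambda E^0w(\tau)-E^0w'(\tau).$$

Let $\pi_0=1-RE^0\tau$ be the probability of an empty train. On that event the conditional variance is $\Lambda T$. By Campbell's formula,
$$\liminf_{T\to\infty}\frac{E\operatorname{Var}(G_T\mid\mathcal H)}{T}\ge\Lambda\pi_0+\Lambda RE^0w(\tau)-2R=\Lambda(1-\mathcal I)-2R .$$
This is the claim. The choice $Z_T=F_T$ gives the bound on $\eta$. ∎

### E. Mode spectra

We prove Theorem 4. Given the input, $Y_k$ depends on $x(0)$ only through the factor $e_k(x(0))$. By Parseval's identity, second moments of linear functionals of $Y$ are therefore sums over $k$.

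Fix $k$ and write $\lambda=\lambda_k$, $\gamma=\gamma_k$ and $\zeta_i=e_k(b_i)$. Let $\hat h_i$ be the $k$-th Fourier coefficient of $h_i$, and let $H=\sum_i\nu_i\hat h_i$. Note that $\sum_i\nu_i|\zeta_i-1|^2=2\gamma$.

Let $N_i$ count the kicks to neuron $i$, and put $\xi(t)=e_k(x(t))$. The processes $d\beta_i=\xi(t-)(dN_i-\nu_idt)$ are orthogonal white noises of intensities $\nu_i$, and
$$d\xi=\lambda\xi\,dt+\sum_i(\zeta_i-1)\,d\beta_i,\qquad dY_k=H\xi\,dt+\sum_i\hat h_i\,d\beta_i .$$
Hence $Y_k$ has spectral density
$$S_k(\Omega)=\sum_i\nu_i|\Gamma_i(\Omega)|^2,\qquad\Gamma_i(\Omega)=\hat h_i+\frac{(\zeta_i-1)H}{i\Omega-\lambda},\tag{19}$$
with respect to $d\Omega/2\pi$. If $\gamma=0$, then $\lambda=0$, the density is constant, and there is an additional atom at zero of mass $|H|^2\le\Lambda_0S_k$.

Put $\bar S_k=\frac12(S_k(\omega)+S_k(-\omega))$. Fejér's theorem and Fatou's lemma give $\sum_k\bar S_k\le S(\omega)$.

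**Low frequencies.** Let $\gamma>0$. Since $\sum_i\nu_i\Gamma_i(\omega)=i\omega H/(i\omega-\lambda)$, Cauchy–Schwarz gives
$$\frac{|H|^2}{|i\omega-\lambda|^2}\le\frac{\Lambda_0S_k(\omega)}{\omega^2}.$$
Moreover,
$$\Gamma_i(\Omega)-\Gamma_i(\omega)=(\zeta_i-1)\,\frac{H}{i\omega-\lambda}\,\frac{i(\omega-\Omega)}{i\Omega-\lambda}.$$
For $|\Omega|\le\omega$ it follows that
$$S_k(\Omega)\le S_k(\omega)\Big(2+\frac{16\gamma\Lambda_0}{|i\Omega-\lambda|^2}\Big),$$
and likewise with $-\omega$ in place of $\omega$. The spectral mass of $[-\omega,\omega]$ is thus at most $(2\omega/\pi+8\Lambda_0)\bar S_k\le9\Lambda_0\bar S_k$. This bound also holds for $\gamma=0$. As $|\hat\chi|\le t_0$, these frequencies contribute at most $9\Lambda_0t_0^2\bar S_k$ to $E[U^2]$.

**High frequencies.** The function $(i\Omega-\lambda)\Gamma_i(\Omega)$ is affine in $\Omega$. For $|\Omega|\ge\omega$, it is a combination of its values at $\pm\omega$ with coefficients of modulus at most $|\Omega|/\omega$. By Cauchy–Schwarz,
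$$S_k(\Omega)\le4\bar S_k\,\frac{\Omega^2}{\omega^2}\,\frac{\omega^2+|\lambda|^2}{|i\Omega-\lambda|^2}.\tag{20}$$
The triangular window satisfies
$$\int\Omega^2|\hat\chi|^2\frac{d\Omega}{2\pi}=\frac2{t_0},\qquad\Omega^4|\hat\chi|^2\le\frac{16}{t_0^2}\sin^2(\Omega t_0/2).$$

Suppose the mode is not $Q$-rhythmic. If $|\lambda|\le\omega/2$, the last fraction in Eq. (20) is at most $5$. The contribution to $E[U^2]$ is then at most $40\bar S_k/(\omega^2t_0)$.

Otherwise $0<|\lambda|\le2Q\gamma$. The last fraction is at most $2+3\Omega^2/|i\Omega-\lambda|^2$, and
$$\int\frac{\sin^2(\Omega t_0/2)}{|i\Omega-\lambda|^2}\frac{d\Omega}{2\pi}=\frac{1-\operatorname{Re}e^{\lambda t_0}}{4\gamma}\le\frac{Qt_0}2 .$$
The contribution is then at most $4(4+24Q)\bar S_k/(\omega^2t_0)$.

Together, the modes that are not $Q$-rhythmic contribute at most
$$S(\omega)\Big(9\Lambda_0t_0^2+\frac{128Q}{\omega^2t_0}\Big).$$

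**Total power.** We have $EU\ge a\Lambda t_0$ and $P(U\ne0)\le2Rt_0$. Hence
$$E[U^2]\ge\frac{a^2\Lambda^2t_0}{2R}=\frac{\eta(\omega)\Lambda S(\omega)\,t_0}{2R}.$$
Dividing the last two bounds gives Eq. (8). ∎

### F. Control circuit

We prove Theorem 5. Here $\Lambda=n\nu=MR$, and $C,c'$ denote positive constants depending only on $\alpha$. Condition (1) holds for large $n$, because $\kappa n<R/(\nu u_0)<1-u_0$. Put $\ell=1-2\kappa\theta=\kappa Mu_0$, which exceeds $1/2$ for large $n$.

**A phase that counts kicks.** Let $u_{\rm ctl}$ be the potential of the control neuron, and put
$$X=\sum_{i=1}^n(u_i-\tfrac12),\qquad\rho=(u_{\rm ctl}+\kappa X)/\ell .$$
By the choice of weights, a sender spike leaves $\rho$ unchanged. A control spike lowers $\rho$ by $1$, and a kick raises it by $1/M$. If $K_k$ counts the control spikes caused by the first $k$ kicks, then
$$\varphi_k:=K_k+\rho_k=\rho_0+k/M.\tag{21}$$
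The same relations show that $\rho\bmod1$ is, up to a constant, the torus coordinate of the control neuron. It is therefore uniform.

Since $\rho$ is bounded, the control neuron fires at rate $R$. It raises the drive of each sender neuron from $\nu u_0$ to $\nu u_0+2\theta R/n$. Firing rates are linear in the drive, which proves statement 1.

**Volleys coincide with control spikes.** For the sender matrix, $\operatorname{tr}W^k\le\alpha^k$. Thus
$$\det(I-W)=\exp\Big(-\sum_{k\ge1}\operatorname{tr}W^k/k\Big)\ge1-\alpha .$$
By the Schur complement formula, adding the control neuron multiplies the determinant by $\ell$. The stationary density is therefore at most $1/(\ell(1-\alpha))$ times that of independent uniform potentials.

Let $y_k$ be the readout of the $k$-th attended kick, and let $y'_k=K_k-K_{k-1}$. These can differ in two ways.

* The control neuron fires without a volley. Then fewer than $\theta$ sender potentials were at least $1-2\theta/n$ before the kick.
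* A volley occurs without the control neuron. Considering its first $\theta$ spikes shows that at least $\theta-1$ potentials were at least $1-\alpha\theta/n$.

For independent uniform potentials, these two counts are binomial with means $2\theta$ and $\alpha\theta$. Chernoff's bound gives
$$P(y_k\ne y_k')\le Ce^{-c'\theta}.\tag{22}$$
The second case also bounds the volley probability per kick in an unattended sender. This proves statement 2, and in particular $a\Lambda\to R$.

**Spectra.** Let $(s_k)$ be a stationary sequence independent of the arrival times, with $E[s_0s_k]=\int e^{ik\vartheta}\sigma_s(d\vartheta)$. Consider the train that gives weight $s_k$ to the $k$-th kick. Applying Eq. (19) with one input channel to each Fourier component shows that its spectrum at $\omega\ne0$ is
$$S_s(\omega)=\Lambda\int\frac{\omega^2}{|i\omega-\lambda|^2}\,\sigma_s(d\vartheta),\qquad\lambda=\Lambda(e^{i\vartheta}-1).\tag{23}$$
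The map $s\mapsto\sqrt{S_s(\omega)}$ is a seminorm. For $\lambda\ne0$, the identity $|\lambda|^2=-2\Lambda\operatorname{Re}\lambda$ gives
$$\int_{\mathbb R}\frac{|\lambda|^2}{|i\omega-\lambda|^2}\,d\omega=2\pi\Lambda .\tag{24}$$

Write $\langle\cdot\rangle$ for the average over $|\omega|\le\pi R$. Using $\omega^2\le2|i\omega-\lambda|^2+2|\lambda|^2$, we find
$$\langle S_s\rangle\le2\Lambda(1+M)\,E[s_0^2].$$
By Eq. (22), the difference $y-y'$ and all unattended senders together contribute $o(1)$ to $\langle\Lambda S\rangle^{1/2}$.

**Comparison with a counter.** By Eq. (21), $y^{\rm ctr}_k=\lfloor\varphi_k\rfloor-\lfloor\varphi_{k-1}\rfloor$ is an exact counter of period $M$. Its difference from $y'$ is
$$s_k:=y^{\rm ctr}_k-y_k'=\epsilon_k-\epsilon_{k-1},\qquad\epsilon_k=\lfloor\rho_k\rfloor,\quad|\epsilon_k|\le2 .$$
Since $0\le u_{\rm ctl}<1$, the event $\epsilon_k\ne0$ implies
$$Mu_0\operatorname{dist}(\varphi_k,\mathbb Z)\le|X_k|+2\theta .$$

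For fixed sender potentials, the map $u_{\rm ctl}\mapsto\rho\bmod1$ has slope $1/\ell$ and is at most two-to-one. Conditionally on $\varphi_0\bmod1$, the sender potentials after any given kick therefore have density at most $2/(1-\alpha)$. By Hoeffding's inequality, $|X_k|\ge t$ has conditional probability at most $Ce^{-2t^2/n}$.

Among $M$ consecutive indices, at most two have $M\operatorname{dist}(\varphi_k,\mathbb Z)$ in a given interval $[j,j+1)$. Minkowski's inequality, applied conditionally, gives
$$\Big\|\sum_{k=1}^M|\epsilon_k|\Big\|_{L^2}\le C\sum_{j\ge0}e^{-(ju_0-2\theta)_+^2/n}\le\frac{C\sqrt n}{u_0}.\tag{25}$$
In particular, $E[\epsilon_0^2]\to0$.

We have $\sigma_s=|\lambda|^2\Lambda^{-2}\sigma_\epsilon$. In Eq. (23), use Eq. (24) where $|\lambda|<2\pi R$, and use $|i\omega-\lambda|\ge|\lambda|/2$ elsewhere. This yields
$$\langle\Lambda S_s/R^2\rangle\le\pi^2M\,\sigma_\epsilon\{|\vartheta|\le\pi^2/M\}+4\pi^2E[\epsilon_0^2].$$
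On the indicated set, Eq. (15) gives $|g_m|\ge1/2$ for $m=\lfloor M/10\rfloor$. By Eq. (25), the mass of that set is at most
$$4E\Big|\frac1m\sum_{k=1}^m\epsilon_k\Big|^2\le\frac{Cn}{M^2u_0^2}.$$
Therefore
$$\limsup_{n\to\infty}\langle\Lambda S_s/R^2\rangle\le\frac{CR}{\nu u_0^2}.$$
Finally, $\eta^{-1/2}=\sqrt{\Lambda S}/(a\Lambda)$ and $a\Lambda\to R$. The triangle inequality and Eq. (18) now give Eq. (9). ∎
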